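# On barrier Lyapunov functions with order-optimal transients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential estimates obtained from barrier Lyapunov functions (BLFs) deteriorate as the initial output approaches the constraint. We determine how much of this deterioration is unavoidable. The plant is a known single-input single-output strict feedback system of order $n\ge2$ with unrestricted input. The reference has bounded derivatives up to order $n$ and keeps a positive distance from the constraint. From an implicit BLF we obtain one smooth static feedback that respects the constraint and tracks at a prescribed exponential rate from every admissible initial state. The peak of the vector formed by the error and its first $n-1$ derivatives is within a constant factor of the least peak that any constraint-respecting input can achieve from the same state. Among such inputs that achieve tracking, the same holds for the exponentially weighted $L^p$ norm of the $n$th error derivative, for all $1\le p\le\infty$ at once. The factor depends neither on the initial state nor on $p$. For an initial error vector of size $r$ at distance $d$ from the constraint, the peak is at most of order $r(1+r/d)^{n-2}$, and no controller improves the exponent.

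## I. Introduction

Limits on the output of a plant are often enforced by a Lyapunov function that is infinite on the limit. Logarithmic barriers entered backstepping in [2], and were adapted to asymmetric bounds in [3] by switching between two branches. Time-varying barriers [4], integral barriers [5] and rational barriers [6] followed. Recently, Rayabagi, Kumar, Pal and Mukherjee [1] found a smooth logarithmic BLF that needs no switching. Their main result [1, Theorem 2] keeps the tracking error in a fixed tube and gives
$$\|z(t)\|\le (k_2/k_1)^{1/2}\,\|z(0)\|\,e^{-\tilde kt/2},$$
where $z$ is the vector of backstepping errors.

This estimate has three limitations. The tube excludes some admissible initial outputs, a restriction that the designs in [4], [5] avoid. The constant $k_2$ is unbounded as the initial error approaches the edge of the tube. Finally, $z(0)$ is itself unbounded there, even when the error starts at rest. Section V shows that the resulting loss is real: the controller of [1] can take arbitrarily long to remove a bounded initial error. Some loss must occur, since an output moving towards a nearby limit has to be stopped abruptly. The question is whether a single feedback can incur only the necessary loss at every initial state.

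Several lines of work come close to this question. Nonovershooting designs select gains from the initial state [7] or use homogeneous feedback on an invariant cone [8]. In [9], quadratic cost is minimized over the linear stabilizers that satisfy given high-order barrier conditions. For a given input bound, invariant sets are constructed in [10]–[12], and [11] uses the Taylor polynomial of the output for this purpose. Fefferman, Israel and Luli [13] describe the jets of nonnegative smooth functions, up to constants, by an inequality on the Taylor polynomial. That description is the open-loop counterpart of the quantities $B_m$ below. We are not aware of an earlier feedback for this problem whose transient is comparable, at every initial state, with that of the best admissible input.

Our construction borrows four ideas: implicit Lyapunov functions [14], [15], gain scheduling over constraint-admissible sets [16], barriers accumulated along a prediction [17], and tightening of the constraint along the prediction horizon [18]. The additional step is to put barriers on $n$ predictions, one of each order. Their sum is monotone both in time and in the gain. Under the assumptions of Section II (known model, unrestricted input, $n\ge2$), the contributions are the following.

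1. We construct a smooth implicit BLF and a smooth static feedback that work on the tube of [1] or on the whole constraint set. The tracking error has an exponential envelope that is uniform over all initial states.
2. We identify, up to constant factors, the least peak of the error vector achievable from each initial state, and show that the feedback attains it.
3. The same feedback is order-optimal for the effort, measured by the $n$th error derivative, in every exponentially weighted $L^p$ norm.
4. We find the sharp dependence on the initial clearance. An estimate $C\|E(0)\|e^{-\lambda t}$ for the error vector $E$, with $C$ independent of the initial state, is achievable for $n=2$ and impossible for $n\ge3$.

## II. Preliminaries and Problem Formulation

### A. System description

The plant is
$$\dot x_i=f_i(x_1,\dots,x_i)+g_i(x_1,\dots,x_i)x_{i+1},\quad 1\le i\le n,\qquad x_{n+1}=u,\quad y=x_1, \tag{1}$$
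with $n\ge2$. The output has to follow $y_d$ while satisfying $|y|<k_y$. The next two assumptions follow from those of [1].

**Assumption 1.** The reference $y_d$ is $\mathcal C^n$. There are positive constants with $Y_{lb},Y_{ub}<k_y$ such that $-Y_{lb}\le y_d\le Y_{ub}$ and $|y_d^{(i)}|\le Y_i$ for $1\le i\le n$.

**Assumption 2.** The $f_i$ and $g_i$ are known and smooth, and no $g_i$ vanishes where $|x_1|<k_y$.

Put $\varepsilon=y-y_d$, $E=(\varepsilon,\dot\varepsilon,\dots,\varepsilon^{(n-1)})$ and $E_0=E(0)$. For $1\le k\le n$, the derivative $y^{(k)}$ is affine in $x_{k+1}$ with slope $g_1\cdots g_k$. Hence $x\mapsto(y,\dots,y^{(n-1)})$ is a diffeomorphism of the strip $\{|x_1|<k_y\}$ onto itself, and prescribing $x(0)$ amounts to prescribing $E_0$.

Let $k_a=k_y-Y_{lb}$ and $k_b=k_y-Y_{ub}$. We keep the error in a corridor
$$-a(t)<\varepsilon(t)<b(t), \tag{2}$$
and treat two choices together:

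- the *tube* of [1], with $a=k_a$ and $b=k_b$;
- the *whole constraint set*, with $a=k_y+y_d$ and $b=k_y-y_d$.

In both cases $a\ge k_a$, $b\ge k_b$, and (2) implies $|y|<k_y$. An initial state is *admissible* if (2) holds at $t=0$.

**Definition 1.** A *comparison trajectory* is a function $\tilde\varepsilon$ on $[0,1]$, with $\tilde\varepsilon^{(n-1)}$ absolutely continuous, such that $-a\le\tilde\varepsilon\le b$ and $\tilde E=(\tilde\varepsilon,\dots,\tilde\varepsilon^{(n-1)})$ satisfies $\tilde E(0)=E_0$.

Every integrable input that maintains (2) on $[0,1]$ produces a comparison trajectory. Such an input may use the future of $y_d$ and need not achieve tracking.

The difficulty of an admissible state is measured by
$$q(s)=\sum_{k<n}\varepsilon^{(k)}(0)\frac{s^k}{k!},\qquad \Delta(s)=\operatorname{dist}\big(q(s),[-a(s),b(s)]\big),\qquad B_m=\sup_{0<s\le1}\frac{\Delta(s)}{s^m}. \tag{3}$$
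Each $B_m$ is finite because $\Delta$ vanishes near $0$.

Fix a rate $\lambda>0$ and put $\mu_0=2\lambda+2$. The letter $C$ denotes constants that depend only on $n$, $\lambda$, $k_y$ and the bounds in Assumption 1. A constant $C_L$ may also depend on $L$. Vector norms are Euclidean.

### B. Preliminary results

*1) Elementary inequalities.* We use three standard facts.

**(F1)** If a polynomial of degree less than $n$ is bounded by $L$ on $[0,\tau]$, its $k$th derivative is bounded there by $CL\tau^{-k}$. This follows from scaling and equivalence of norms.

**(F2)** If $f$ and $g$ are bounded and nonincreasing on $[0,T]$, then $T\int_0^T fg\ge\int_0^Tf\int_0^Tg$ (Chebyshev).

**(F3)** Let $f,g\ge0$ be integrable, with $f$ bounded and nonincreasing. If $\int_0^tf\le\int_0^tg$ for all $t\le\tau$, then $\|f\|_{L^p(0,\tau)}\le\|g\|_{L^p(0,\tau)}$ for $1\le p\le\infty$. Indeed, Hardy's lemma [19, Ch. 2] gives $\int f^p\le\int gf^{p-1}$. Apply Hölder's inequality, and let $p\to\infty$ for the last case.

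*2) Normalization of the corridor.* The maps
$$\phi(t,\varepsilon)=\frac{(a+b)\varepsilon}{2ab+(b-a)\varepsilon},\qquad \psi(t,w)=\frac{2ab\,w}{(a+b)-(b-a)w} \tag{4}$$
are increasing, mutually inverse bijections between $[-a,b]$ and $[-1,1]$, and they fix $0$. Their denominators are bounded away from zero on these intervals, uniformly in $t$. Choose $\delta_0\in(0,1]$ so that this remains true for $\phi$ on the *enlarged corridor* $[-a-\delta_0,b+\delta_0]$.

**Lemma 1.** Let $\varepsilon(\cdot)$ be a $\mathcal C^n$ function with values in the enlarged corridor, and let $w=\phi(t,\varepsilon)$. Let $k\le n$, $\rho\ge1$ and $0\le r\le L$. At any instant where $|\varepsilon^{(i)}|\le r\rho^i$ for $0\le i\le k$, we have $|w^{(k)}|\le C_Lr\rho^k$. If $|w|\le1$, the statement also holds with $\varepsilon$ and $w$ exchanged.

*Proof.* By the chain rule, $w^{(k)}$ equals $\partial_t^k\phi$ plus finitely many terms. Each term is a bounded coefficient times a nonempty product $\varepsilon^{(k_1)}\cdots\varepsilon^{(k_l)}$ with all $k_i\ge1$ and $\sum k_i\le k$. Such a product is at most $r^l\rho^k$ in modulus. Also $|\partial_t^k\phi|\le C|\varepsilon|$, because $\phi(t,0)\equiv0$. The same argument applies to $\psi$. ∎

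## III. Implicit barrier Lyapunov function

This section concerns the chain $w^{(n)}=v$. Its state is $\xi=(\xi_0,\dots,\xi_{n-1})$, with $\xi_k=w^{(k)}$, and its domain is $\Omega=(-1,1)\times\mathbb R^{n-1}$. The feedback
$$v_\mu(\xi)=-\sum_{k<n}\binom nk\mu^{n-k}\xi_k \tag{5}$$
places all poles at $-\mu$. Let $\mathcal L$ denote differentiation along this linear closed loop, with $\mu$ held fixed.

Put $P(s;\xi)=\sum_{k<n}\xi_ks^k/k!$, and let $\mathcal T_j$ keep the terms of degree less than $j$ of a power series in $s$. For $\mu\ge0$ and $1\le j\le n$, define the *predictions*
$$\Phi_j(s;\mu,\xi)=e^{-\mu s}\,\mathcal T_j\big[e^{\mu s}P(s;\xi)\big]. \tag{6}$$
Thus $\Phi_j$ solves $(d/ds+\mu)^j\Phi_j=0$ with initial derivatives $\xi_0,\dots,\xi_{j-1}$. At $\mu=0$ it equals $P_j:=\mathcal T_jP$. We set $\Phi_0=0$ and $\Phi_{n+1}=\Phi_n$.

Write $\pi_i(\sigma)=e^{-\sigma}\sigma^i/i!$. For $\mu>0$, Leibniz's rule gives
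$$\Phi_j=\sum_{i<j}\zeta_i\,\pi_i(\mu s),\qquad \zeta_i=\sum_{k\le i}\binom ik\eta_k,\qquad \eta_k=\mu^{-k}\xi_k. \tag{7}$$

**Lemma 2.** For $1\le j\le n$ and $\mu,\theta\ge0$,
$$\Phi_j(s;\mu+\theta,\xi)=\sum_{i<j}\pi_i(\theta s)\,\Phi_{j-i}(s;\mu,\xi). \tag{8}$$
For $\mu,s>0$,
$$\partial_\mu\Phi_j=s(\Phi_{j-1}-\Phi_j),\qquad \mathcal L\Phi_j=\partial_s\Phi_j+\frac js(\Phi_{j+1}-\Phi_j). \tag{9}$$

*Proof.* Every power series $Q$ satisfies $\mathcal T_j[e^{\theta s}Q]=\sum_{i<j}\frac{(\theta s)^i}{i!}\mathcal T_{j-i}Q$. Taking $Q=e^{\mu s}P$ gives (8). Differentiating (8) at $\theta=0$ gives the first identity in (9).

Next, $\zeta_i=(1+\mu^{-1}d/dt)^iw$, so $\mathcal L\zeta_i=\mu(\zeta_{i+1}-\zeta_i)$, where $\zeta_n=0$ by (5). Also $\pi_i'=\pi_{i-1}-\pi_i$, with $\pi_{-1}=0$. By (7),
$$\mathcal L\Phi_j-\partial_s\Phi_j=\mu\sum_{i<j}(\zeta_{i+1}\pi_i-\zeta_i\pi_{i-1})=\mu\zeta_j\pi_{j-1}=\frac js\,\zeta_j\pi_j .$$
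The last expression is $\frac js(\Phi_{j+1}-\Phi_j)$. ∎

Take the convex barrier $F(r)=r^2/(1-r^2)$ and the tightening factor $\omega(s)=1+s^n$. Define
$$N(\mu,\xi)=\max_{1\le j\le n}\,\sup_{s\ge0}\,\omega|\Phi_j|,\qquad \mathcal U=\{(\mu,\xi):\mu>0,\ N(\mu,\xi)<1\},$$
and on $\mathcal U$ let
$$H(\mu,\xi)=\sum_{j=1}^n\int_0^\infty F\big(\omega(s)\Phi_j(s;\mu,\xi)\big)\,s^n\,ds. \tag{10}$$
Each $\omega\Phi_j$ is $e^{-\mu s}$ times a polynomial in $s$ whose coefficients are smooth in $(\mu,\xi)$. Therefore $N$ is continuous for $\mu>0$, the set $\mathcal U$ is open, and $H$ is $\mathcal C^\infty$ on $\mathcal U$. Moreover, $H\ge0$, with equality only at $\xi=0$.

**Lemma 3.** The function $N$ is nonincreasing in $\mu$. On $\mathcal U$ we have $\partial_\mu H\le0$ and $\mathcal LH\le0$, and the second inequality is strict if $\xi\ne0$.

*Proof.* The first claim follows from (8), since $\pi_i\ge0$ and $\sum_i\pi_i\le1$.

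Write $F_j=F(\omega\Phi_j)$. Convexity gives $F'(r)(r'-r)\le F(r')-F(r)$ and $rF'(r)\ge0$. As $\omega'\ge0$, (9) yields
$$\partial_\mu F_j\le s(F_{j-1}-F_j),\qquad \mathcal LF_j\le\partial_sF_j+\frac js(F_{j+1}-F_j).$$
The first family of inequalities telescopes to $\partial_\mu H\le-\int_0^\infty F_ns^{n+1}ds$.

For the second, integrate by parts and use $\sum_{j=1}^nj(F_{j+1}-F_j)=(n-1)F_n-\sum_{j<n}F_j$. This gives
$$\mathcal LH\le-\int_0^\infty\Big(F_n+(n+1)\sum_{j<n}F_j\Big)s^{n-1}ds .$$
Finally, $F_n\not\equiv0$ when $\xi\neq0$. ∎

### A. Upper bound on the required gain

**Lemma 4.** There are constants $\theta,H_*>0$, depending only on $n$, with the following property. Let $\xi\in\Omega$ and $\nu>0$ satisfy
$$|P_j(s;\xi)|\le1+(\nu s)^j\qquad(s\ge0,\ 1\le j\le n). \tag{11}$$
Then $(\mu,\xi)\in\mathcal U$ and $H(\mu,\xi)\le H_*$ for all $\mu\ge2n\nu+\theta$. Every $\xi\in\Omega$ satisfies (11) for some $\nu$.

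*Proof.* Put $\sigma=2n\nu s$. For $i<j\le n$,
$$\pi_i(\sigma)(\nu s)^{j-i}=\frac{j!}{i!}(2n)^{i-j}\pi_j(\sigma)\le2^{i-j}\pi_j(\sigma).$$
Applying (8) from gain $0$ to gain $2n\nu$, we obtain
$$|\Phi_j(s;2n\nu,\xi)|\le\sum_{i<j}\pi_i(\sigma)\big(1+(\nu s)^{j-i}\big)\le\sum_{i\le j}\pi_i(\sigma)\le1 .$$

The function $\chi=\sum_{i<n}\pi_i$ is strictly decreasing, equals $1-\sigma^n/n!+O(\sigma^{n+1})$ near $0$, and decays exponentially. Hence $(\chi(\sigma)^{-1/2}-1)/\sigma^n$ has a positive infimum over $\sigma>0$. Call it $\theta^{-n}$, so that $\chi(\theta s)\le\omega(s)^{-2}$.

A second application of (8) gives $\omega|\Phi_j|\le1/\omega$ for $\mu\ge2n\nu+\theta$. At $s=0$ we have $\omega|\Phi_j|=|\xi_0|<1$. Thus $N<1$, and
$$H\le n\int_0^\infty\frac{s^n\,ds}{\omega^2-1}=n\int_0^\infty\frac{ds}{2+s^n}=:H_*<\infty .$$
The last claim holds because $|P_j|<1$ near $s=0$ and $\deg P_j<j$. ∎

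### B. The Lyapunov function

**Lemma 5.** For each $\xi\in\Omega$, exactly one $\mu=\mu(\xi)$ with $(\mu,\xi)\in\mathcal U$ solves
$$\mu=\mu_0+H(\mu,\xi). \tag{12}$$
The function $W(\xi)=\mu(\xi)-\mu_0$ is $\mathcal C^\infty$ and positive definite on $\Omega$. Evaluate $\eta$ at $\mu=\mu(\xi)$ and put $c=1/(4n)$. There are constants $\delta,\mu_1>0$ such that:

a. $\|\eta\|\le C$;

b. if $\|\eta\|\le\delta$, then $\mu\le2\mu_0$;

c. if $\mu\ge\mu_1$, then $|P_j(s;\xi)|>1+(c\mu s)^j$ for some $1\le j\le n$ and some $s>0$.

*Proof.* By Lemmas 3 and 4, the set $I=\{\mu\ge\mu_0:(\mu,\xi)\in\mathcal U\}$ is a half-line, relatively open in $[\mu_0,\infty)$. On $I$, the function $\mu-\mu_0-H$ has derivative at least $1$. If $\mu_0\in I$, this function is nonpositive at $\mu_0$.

Otherwise $I=(\mu_*,\infty)$ and $N(\mu_*,\xi)=1$. Since $|\xi_0|<1$, some $\omega|\Phi_j|$ equals $1$ at a point $s_*>0$ when $\mu=\mu_*$. There $1-(\omega\Phi_j)^2=O(|s-s_*|)$, so the integral in (10) diverges. By Fatou's lemma, $H\to\infty$ as $\mu\downarrow\mu_*$.

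In both cases (12) has a unique solution. The implicit function theorem gives smoothness, and positive definiteness is inherited from $H$.

a. By (7) at $s=1/\mu$, we have $|\zeta_i|\pi_i(1)=|\Phi_{i+1}-\Phi_i|\le2$. The vectors $\zeta$ and $\eta$ are related by a fixed invertible matrix.

b. Since $\mu\ge2$, (7) gives $|\Phi_j|\le C\|\eta\|e^{-s}$. Hence $H\le C\|\eta\|^2\le\mu_0$ when $\|\eta\|$ is small enough.

c. Take $\mu_1>\max\{2\theta,\mu_0+H_*\}$. If the claim failed, (11) would hold with $\nu=c\mu$, and $2n\nu+\theta\le\mu$. Lemma 4 and (12) would give $\mu\le\mu_0+H_*$, a contradiction. ∎

**Remark 1.** The function $W$ is a barrier only where one is needed. By Lemma 4, it is bounded on the states at rest $(\xi_0,0,\dots,0)$. It tends to infinity as $\xi_0\to1$ with $\xi_1>0$ fixed, because $\Phi_2=\xi_0+\xi_1s+O(s^2)$ for bounded $\mu$.

## IV. Control design and analysis

*Step 1.* Put $w=\phi(t,\varepsilon)$ and $\xi=(w,\dots,w^{(n-1)})$. At each time, $x\mapsto\xi$ maps the states satisfying (2) diffeomorphically onto $\Omega$. Moreover,
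$$w^{(n)}=\mathsf f+\mathsf g\,u,\qquad \mathsf g=g_1\cdots g_n\,\partial_\varepsilon\phi\ne0 .$$
Here $\xi$, $\mathsf f$ and $\mathsf g$ are smooth functions of $x$ and $y_d,\dots,y_d^{(n)}$.

*Step 2.* Solve the scalar equation (12) and apply
$$u=\frac{v_{\mu(\xi)}(\xi)-\mathsf f}{\mathsf g}. \tag{13}$$
This feedback is static and smooth, and it uses no future values of $y_d$. The closed loop is
$$w^{(n)}=v:=v_{\mu(\xi)}(\xi). \tag{14}$$
We write $\mu(t)$ for $\mu(\xi(t))$. By (5) and Lemma 5a,
$$|w^{(k)}|\le C\mu^k\|\eta\|\le C\mu^k\qquad(0\le k\le n). \tag{15}$$

**Lemma 6.** Every solution of (14) starting in $\Omega$ exists and remains in $\Omega$ for all $t\ge0$. The gain $\mu(t)$ is nonincreasing, and
$$\mu(t)\le\max\{2\mu_0,C/t\},\qquad \|\eta(t)\|\le C\min\{1,\|\xi(0)\|\}\,e^{-(\lambda+1)t}.$$
If $\|\xi(0)\|\le\delta$, then $\mu(t)\le2\mu_0$ for all $t$.

*Proof.* Differentiating (12) and using Lemma 3 gives $\dot\mu=\mathcal LH/(1-\partial_\mu H)\le0$.

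Suppose the maximal solution in $\Omega$ ends at $T<\infty$. By (15), $\xi$ and $v$ are bounded. So $\xi$ has a limit at $T$, and maximality forces $|w(T)|=1$. Since $\mu(t)$ converges, so does $v(t)$.

Put $s=T-t$. As $t\uparrow T$, both $w(T)$ and $\Phi_n(s;\mu(t),\xi(t))$ equal
$$P(s;\xi(t))+v(t)s^n/n!+o(s^n).$$
Hence $\omega(s)|\Phi_n|=1+s^n+o(s^n)>1$ for small $s$. This contradicts $N<1$, so the solution is global.

Let $A$ be the companion matrix of $(s+1)^n$ and let $D=\operatorname{diag}(0,\dots,n-1)$. Then
$$\dot\eta=\mu A\eta-(\dot\mu/\mu)D\eta .$$
Choose $Q\succ0$ with $A^TQ+QA\preceq-Q$, and $\beta>0$ with $DQ+QD\preceq2\beta Q$. As $\dot\mu\le0$, the function $U=\eta^TQ\eta$ satisfies $\dot U\le-(\mu+2\beta\dot\mu/\mu)U$. Thus, for $t_1\le t_2$,
$$\|\eta(t_2)\|\le C\Big(\frac{\mu(t_1)}{\mu(t_2)}\Big)^{\beta}\exp\Big(-\frac12\int_{t_1}^{t_2}\mu\Big)\|\eta(t_1)\|. \tag{16}$$

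Let $m\ge2\mu_0$. The times at which $m<\mu\le2m$ form an interval. On it, $\delta<\|\eta\|\le C$ by Lemma 5, so (16) bounds its length by $C/m$. Summing over $m,2m,4m,\dots$ shows that $\mu(t)>m$ implies $t\le C/m$. This is the bound on $\mu$.

In particular, $\mu\in[\mu_0,2\mu_0]$ after a time bounded by $C$. Then (16) and Lemma 5a give $\|\eta(t)\|\le Ce^{-\mu_0t/2}$ for all $t\ge0$. If $\|\xi(0)\|\le\delta$, then $\|\eta(0)\|\le\|\xi(0)\|\le\delta$. In that case $\mu\le2\mu_0$ from the start, and (16) supplies the factor $\|\xi(0)\|$. ∎

The bound $|\xi_k|\le C\mu(0)^k$ is too weak for our purpose, since $\mu(0)$ can be far larger than the best transient would suggest. The next lemma shows that such a large gain is used only briefly.

**Lemma 7.** Let $L\ge1$ and $0<\tau\le1$. Let $h\ge0$ be continuous, concave and nondecreasing on $[0,\tau]$, with $h(\tau)\le L\tau^{1-n}$. Suppose that
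$$|P(s;\xi(0))|\le1+s^{n-1}h(s)\qquad(0\le s\le\tau). \tag{17}$$
Then, for $0\le t\le\tau$ and $k<n$,
$$J(t):=\int_0^t\mu^n\le C_L\big(h(t)+t\tau^{-n}\big),\qquad |\xi_k(t)|\le C_L\tau^{-k}.$$

*Proof.* By (17) and (F1), $|\xi_k(0)|\le C_L\tau^{-k}$. Put $C_1=2c^{-n}$ and $M=C_1L+1$. Integrating $|v|\le C\mu^n$ repeatedly gives a constant $K=C_L$ such that
$$t\le\tau,\quad J(t)\le M\tau^{1-n}\quad\Longrightarrow\quad|\xi_k(t)|\le K\tau^{-k}\quad(k<n). \tag{18}$$

Let $R=\max\{\mu_1,\,2M,\,2nKc^{-n}\}$. Consider the times $t\in[0,\tau]$ at which both $\mu(t)\ge R/\tau$ and $J(t)\le M\tau^{1-n}$. They form an interval $[0,t_1]$ or the empty set. If this set contains no positive time, then $\mu\le R/\tau$ throughout and the bound on $J$ is immediate. Assume therefore that $t_1>0$. From $t_1(R/\tau)^n\le M\tau^{1-n}$ we get $t_1\le\tau/2$.

*The input has one sign on $[0,t_1]$.* Fix $t\in[0,t_1]$. By (18),
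$$|\eta_k|\le KR^{-k}\le\frac{c^n}{2n}\qquad(1\le k<n). \tag{19}$$
Lemma 5c provides $j$ and $s>0$ such that, with $\sigma=\mu(t)s$,
$$|P_j(s;\xi(t))|=\Big|\sum_{k<j}\eta_k\frac{\sigma^k}{k!}\Big|>1+(c\sigma)^j .$$
If $\sigma\ge1$, (19) would bound the left side by $1+\frac12c^n\sigma^j$, which is impossible. Hence $\sigma<1$ and $s<\tau/R\le\tau/2$.

Now (19) gives $|P-P_j|\le\frac12c^n\sigma^j\le\frac12(c\sigma)^j$ and $|P-\xi_0|\le\frac14$ at this $s$. Consequently,
$$|P(s;\xi(t))|>1+\tfrac12(c\sigma)^n, \tag{20}$$
and $\xi_0(t)$ has the sign of $P(s;\xi(t))$, with $|\xi_0(t)|>3/4$. By continuity, this sign is constant on $[0,t_1]$. The closed loop is invariant under $\xi\mapsto-\xi$, so we may take the sign to be positive. Then (5) and (19) give
$$v\le-\mu^n\Big(\frac34-\frac{2^nc^n}{2n}\Big)\le-\frac{\mu^n}2\qquad\text{on }[0,t_1]. \tag{21}$$

*A bound on the tangent of $J$.* Fix $t\in(0,t_1]$, take $s$ as above, and put $T=t+s\le\tau$. Along the solution,
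$$\frac{d}{dt'}P(T-t';\xi(t'))=\frac{(T-t')^{n-1}}{(n-1)!}\,v(t').$$
Integrate over $[0,t]$ and use (17), (20) and (21). The result is
$$\frac{c^n}{2}\mu(t)^ns^n+\frac1{2(n-1)!}\int_0^t(T-t')^{n-1}\mu(t')^n\,dt'<T^{n-1}h(T).$$

The function $m(t')=\mu(\min\{t',t\})^n$ is nonincreasing. Since $nc^n\le1/(n-1)!$, the left side above is at least
$$\frac{nc^n}{2}\int_0^T(T-t')^{n-1}m(t')\,dt'\ \ge\ \frac{c^n}{2}\,T^{n-1}\int_0^Tm ,$$
by (F2). As $\int_0^Tm=J(t)+sJ'(t)$, concavity of $h$ gives
$$J(t)+sJ'(t)<C_1h(t+s)\le C_1\big(h(t)+s\,h'_+(t)\big),$$
where $h'_+$ is the right derivative.

*Completion of the argument.* The continuous function $Z=J-C_1h$ therefore has a negative right derivative at every point of $(0,t_1]$ where it is positive. Since $Z(0)\le0$, it follows that $J\le C_1h$ on $[0,t_1]$.

In particular, $J(t_1)<M\tau^{1-n}$. Since $t_1<\tau$, the interval can end only because $\mu(t_1)=R/\tau$. Hence $\mu\le R/\tau$ from then on, and
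$$J(t)\le C_1h(t)+R^nt\tau^{-n}\qquad(0\le t\le\tau).$$
In all cases $J(\tau)\le C_L\tau^{1-n}$, and the integration that gave (18) now bounds $\xi$ on $[0,\tau]$. ∎

We next express this in terms of the tracking error.

**Lemma 8.** Let $h\ge0$ be continuous, concave and nondecreasing on $[0,1]$, with $\Delta(s)\le s^{n-1}h(s)$. Let $\tau$ be the largest number in $(0,1]$ such that $\tau^{n-1}h(\tau)\le\delta_0$. Under (13),
$$\|E(t)\|\le C\tau^{1-n}e^{-\lambda t}\quad(t\ge0),\qquad \int_0^t\mu^n\le C\big(h(t)+t\tau^{-n}\big)\quad(0\le t\le\tau). \tag{22}$$

*Proof.* On $[0,\tau]$ we have $\Delta\le\delta_0$, so $q$ lies in the enlarged corridor. By (F1), $|q^{(k)}|\le C\tau^{-k}$ there.

The function $\hat w(s)=\phi(s,q(s))$ satisfies $|\hat w|\le1+C\Delta$, and Lemma 1 gives $|\hat w^{(n)}|\le C\tau^{-n}$. Its Taylor polynomial of degree $n-1$ at $0$ is $P(\cdot\,;\xi(0))$. Therefore
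$$|P(s;\xi(0))|\le1+Cs^{n-1}\big(h(s)+s\tau^{-n}\big)\qquad(0\le s\le\tau).$$
Lemma 7 applies to the function $C(h(s)+s\tau^{-n})$, with $L\le C$. It gives the second bound in (22), and $|\xi_k|\le C\tau^{-k}$ on $[0,\tau]$.

For $t\ge\tau$, Lemma 6 gives $\mu\le C/\tau$ and $\|\eta\|\le Ce^{-\lambda t}$. Thus $|\xi_k(t)|\le C\tau^{-k}e^{-\lambda t}$ for all $t\ge0$ and $k<n$. Lemma 1 with $\rho=1/\tau$ yields the first bound. ∎

**Theorem 1.** Let $n\ge2$ and $\lambda>0$, let Assumptions 1 and 2 hold, and take either corridor. There is a constant $C$, depending only on $n$, $\lambda$, $k_y$ and the bounds in Assumption 1, such that the closed loop (1), (13) has the following properties for every admissible initial state.

(i) The solution exists and satisfies (2) for all $t\ge0$. In particular, $|y|<k_y$. The signals $x$ and $u$ are bounded.

(ii) For $0\le k\le n$ and $t>0$,
$$|\varepsilon^{(k)}(t)|\le C(1+1/t)^k\min\{1,\|E_0\|\}\,e^{-\lambda t}.$$

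(iii) For $t\ge0$,
$$\|E(t)\|\le C\big(\|E_0\|+B_{n-1}\big)e^{-\lambda t},\qquad |\varepsilon^{(n)}(t)|\le C\big(\|E_0\|+B_n\big)e^{-\lambda t}.$$
Conversely, every comparison trajectory satisfies
$$\max_{[0,1]}\|\tilde E\|\ge\tfrac13\big(\|E_0\|+B_{n-1}\big),\qquad \|\tilde\varepsilon^{(n)}\|_{L^\infty(0,1)}\ge n!\,B_n .$$

(iv) For every comparison trajectory and every $1\le p\le\infty$,
$$\big\|e^{\lambda t}\varepsilon^{(n)}\big\|_{L^p(0,\infty)}\le C\Big(\|E_0\|+\big\|\tilde\varepsilon^{(n)}\big\|_{L^p(0,1)}\Big).$$

*Proof.* Existence and (2) follow from Lemma 6. If $\|E_0\|\le1$, then $\|\xi(0)\|\le C\|E_0\|$ by Lemma 1. Combining (15), Lemma 6 and Lemma 1 with $\rho=\mu(t)$, we obtain
$$|\varepsilon^{(k)}(t)|\le C\mu(t)^k\min\{1,\|E_0\|\}\,e^{-(\lambda+1)t}\qquad(0\le k\le n). \tag{23}$$
The bound on $\mu$ in Lemma 6 now gives (ii).

Since $\mu(t)\le\mu(0)$, the derivatives $y,\dots,y^{(n)}$ are bounded. Also $\sup_t|y(t)|<k_y$, because $|y(t)|<k_y$ for each $t$ and $\varepsilon\to0$. Hence $x$ stays in a compact subset of the strip, where $g_1\cdots g_n$ is bounded away from zero. So $u$ is bounded, and (i) is proved.

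For the converse part of (iii), note that $\Delta\le|\tilde\varepsilon-q|$. Taylor's formula gives both
$$|\tilde\varepsilon(s)-q(s)|\le2s^{n-1}\max_{[0,1]}\|\tilde E\|\qquad\text{and}\qquad|\tilde\varepsilon(s)-q(s)|\le\frac{s^n}{n!}\|\tilde\varepsilon^{(n)}\|_{L^\infty}.$$
Together with $\|E_0\|\le\max\|\tilde E\|$, these prove the two lower bounds.

Choose $r_0\in(0,1]$ so that $\|E_0\|\le r_0$ implies $\|\xi(0)\|\le\delta$. For such states, $\mu\le2\mu_0$, and (23) becomes
$$|\varepsilon^{(k)}(t)|\le C\|E_0\|e^{-(\lambda+1)t}\qquad(0\le k\le n). \tag{24}$$
This implies the upper bounds in (iii) and (iv). We may now assume $\|E_0\|>r_0$, so it suffices to prove those bounds with $1$ in place of $\|E_0\|$.

For (iii), apply Lemma 8 with $h\equiv B_{n-1}$. Then $\tau^{1-n}=\max\{1,B_{n-1}/\delta_0\}$, and (22) gives the bound on $E$. Next take $h(s)=B_ns$, for which $\tau^{-n}=\max\{1,B_n/\delta_0\}$. Dividing the second bound in (22) by $t$ and letting $t\downarrow0$ gives $\mu(0)^n\le C(1+B_n)$. The bound on $\varepsilon^{(n)}$ follows from (23).

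For (iv), let $\gamma$ be the nonincreasing rearrangement of $|\tilde\varepsilon^{(n)}|$ on $(0,1)$. It has the same $L^p$ norms as $\tilde\varepsilon^{(n)}$. The function $h(s)=\int_0^s\gamma$ is concave and dominates $\int_0^s|\tilde\varepsilon^{(n)}|$. Taylor's formula therefore gives $\Delta(s)\le s^{n-1}h(s)$.

By Lemma 8, $\int_0^t\mu^n\le C\int_0^t(\gamma+\tau^{-n})$ for $t\le\tau$. Since $\mu^n$ is nonincreasing, (23) and (F3) give
$$\big\|e^{\lambda t}\varepsilon^{(n)}\big\|_{L^p(0,\tau)}\le C\big(\|\gamma\|_{L^p}+\tau^{1/p-n}\big).$$

On $(\tau,\infty)$, (23) and Lemma 6 give $e^{\lambda t}|\varepsilon^{(n)}|\le C(e^{-t}+t^{-n})$. As $np-1\ge1$, the $L^p$ norm of this function is at most $C\tau^{1/p-n}$.

It remains to bound $\tau^{1/p-n}$, which equals $1$ if $\tau=1$. If $\tau<1$, then
$$\delta_0\tau^{1-n}=h(\tau)\le\tau^{1-1/p}\|\gamma\|_{L^p},$$
so $\tau^{1/p-n}\le\|\gamma\|_{L^p}/\delta_0$. No constant in this argument depends on $p$. ∎

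The additive term in (iv) is needed only because a comparison trajectory need not converge.

**Corollary 1.** In the setting of Theorem 1, let any locally integrable input, from the same initial state, maintain (2) on $[0,\infty)$ and give $\tilde E(t)\to0$. Then, for all $1\le p\le\infty$,
$$\sup_{t\ge0}e^{\lambda t}\|E(t)\|\le C\sup_{t\ge0}\|\tilde E(t)\|,\qquad \big\|e^{\lambda t}\varepsilon^{(n)}\big\|_{L^p(0,\infty)}\le C\big\|e^{\lambda t}\tilde\varepsilon^{(n)}\big\|_{L^p(0,\infty)}.$$

*Proof.* The first bound follows from (iii). For the second, let $S=\|e^{\lambda t}\tilde\varepsilon^{(n)}\|_{L^p}$ be finite. Hölder's inequality gives $|\tilde\varepsilon^{(n-1)}(t)|\le\int_t^\infty|\tilde\varepsilon^{(n)}|\le CSe^{-\lambda t}$. Repeated integration from infinity gives $\|E_0\|\le CS$. Now apply (iv). ∎

**Corollary 2.** In the setting of Theorem 1, put $r=\|E_0\|$ and $d=\min\{a(0)+\varepsilon(0),\,b(0)-\varepsilon(0)\}$. Then
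$$\|E(t)\|\le Cr(1+r/d)^{n-2}e^{-\lambda t},\qquad|\varepsilon^{(n)}(t)|\le Cr(1+r/d)^{n-1}e^{-\lambda t}.$$
Both orders are sharp. Let $E_0=(b(0)-d,\rho,0,\dots,0)$, with $\rho\ge2Y_1+4k_y$ and $0<d\le\min\{k_a,k_b\}$. Every comparison trajectory from this state satisfies
$$\max_{[0,1]}\|\tilde E\|\ge C^{-1}r(1+r/d)^{n-2},\qquad\|\tilde\varepsilon^{(n)}\|_{L^\infty}\ge C^{-1}r(1+r/d)^{n-1}.$$
Hence an estimate $\|E(t)\|\le C\|E_0\|e^{-\lambda t}$, valid for all admissible states, is achievable for $n=2$ and is not achievable for $n\ge3$.

*Proof.* For $r\le r_0$, use (24). For $r>r_0$, the functions $q$, $a$ and $b$ each vary by at most $Crs$ on $[0,s]$. Thus $\Delta(s)\le\max\{0,Crs-d\}$, and $B_m\le Cr(r/d)^{m-1}$ for $m\in\{n-1,n\}$. Apply (iii).

For the displayed initial state, $\rho\le r\le2\rho$ and $q(s)-b(s)\ge\rho s/2-d$. At $s=4d/\rho\le1$ this gives $\Delta\ge d$, so $B_m\ge d(\rho/4d)^m$. Since $r/d\ge1$, the converse part of (iii) gives the lower bounds. For $n\ge3$, let $d\to0$ with $\rho$ fixed. ∎

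**Remark 2.** The effort $\varepsilon^{(n)}$ is the input after feedback linearization. For a chain of integrators, it equals $u-y_d^{(n)}$.

More generally, let $\bar g=g_1\cdots g_n$ and let $u_d$ be the input that generates $y_d$. Suppose that, on the strip, $|\bar g|$ lies between two positive constants and
$$|\varepsilon^{(n)}-\bar g\,(u-u_d)|\le C'\|E\| \tag{25}$$
for a constant $C'$. Every linear plant of the form (1) qualifies. Then (iv) holds with $u-u_d$ and $\tilde u-u_d$ in place of $\varepsilon^{(n)}$ and $\tilde\varepsilon^{(n)}$, with a constant that also depends on the plant.

Indeed, Gronwall's inequality and (25) bound $\|\tilde\varepsilon^{(n)}\|_{L^p(0,1)}$ by a multiple of $\|E_0\|+\|\tilde u-u_d\|_{L^p(0,1)}$. Integration from infinity and Young's inequality give $\|e^{\lambda t}E\|_{L^p}\le C\|e^{\lambda t}\varepsilon^{(n)}\|_{L^p}$. A second use of (25) finishes the argument. For other plants, we claim no optimality for $u$ itself.

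## V. Examples

The following examples are analytical; no simulations are reported.

The second-order example of [1] has $k_y=0.56$ and $y_d=0.2+0.3\sin t$. In output coordinates, it reads
$$\ddot y=0.3y\dot y-0.01y^3-0.2y+(1+y^2)u .$$
The tube used there admits $-0.26<y(0)<0.26$. Corollary 2 gives $\|E(t)\|\le C\|E_0\|e^{-\lambda t}$ for all $|y(0)|<0.56$ and all initial velocities, with one constant. Condition (25) also holds, since $y\dot y-y_d\dot y_d=y\dot\varepsilon+\varepsilon\dot y_d$. Thus Remark 2 applies to the physical input.

Next take $n=3$ and the tube, with $0<d\le k_b$ and $2d\le\rho\le k_a$. For $E_0=(k_b-d,\rho,0)$, (3) gives $B_2=\rho^2/(4d)$ and $B_3=4\rho^3/(27d^2)$. For $E_0=(k_b-d,-\rho,0)$, both quantities vanish. By Theorem 1, every controller has a large transient from the first state as $d\to0$, while (13) has a uniformly bounded one from the second.

Finally, we compare with the controller of [1] on a chain of $n\ge2$ integrators. Its closed loop is
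$$\dot z_1=-\kappa V'(z_1)+z_2,\qquad\dot z_2=-V'(z_1)-\kappa_2z_2+z_3,\qquad\dot z_i=-z_{i-1}-\kappa_iz_i+z_{i+1}\quad(3\le i\le n).$$
Here $z_1=\varepsilon$, $z_{n+1}=0$, the gains are positive, and
$$V'(z_1)=\frac{(k_a+k_b)z_1}{(k_a+z_1)(k_b-z_1)} .$$

**Proposition 1.** Fix the gains, and start this closed loop at $E_0=(k_b-d,0,\dots,0)$. There are $c_1,c_2>0$ such that, for all small $d>0$,
$$\|E(t)\|>\tfrac12\min\{k_a,k_b\}\qquad\text{for }0\le t<c_1\log(1/d)-c_2 .$$

*Proof.* Let $\hat z=(z_2-z_1/\kappa,z_3,\dots,z_n)$. The barrier term cancels in the derivative of the first component, which is $-(\kappa_2+1/\kappa)z_2+z_3$. Since $z_1$ is bounded, $\|\dot{\hat z}\|\le c_3(1+\|\hat z\|)$ for some $c_3>0$. Hence
$$1+\|\hat z(t)\|\ge e^{-c_3t}\|\hat z(0)\| .$$
Initially, $z_2(0)=\kappa V'(k_b-d)\sim\kappa k_b/d$ as $d\to0$.

Solving the closed-loop equations successively for $z_2,\dots,z_n$ expresses $z$ as a continuous function of $E$ on the tube. So $\hat z$ is bounded on the ball $\|E\|\le\frac12\min\{k_a,k_b\}$. That ball therefore cannot be reached before the time $c_3^{-1}\log(1/d)-c_2$. ∎

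For these initial states and the same tube, $\Delta\equiv0$. The feedback (13) thus gives $\|E(t)\|+|\varepsilon^{(n)}(t)|\le Ce^{-\lambda t}$, uniformly in $d$. By Proposition 1, the controller of [1] satisfies no such estimate, for any choice of gains and any positive rate.

## VI. Conclusion

For known strict feedback systems with unrestricted input, the unavoidable cost of starting near an output constraint is determined, up to constant factors, by the Taylor polynomial of the initial error. A linearizing feedback whose repeated pole is set by the implicit BLF $W$ pays no more than this order, both in the peak of the error vector and in every weighted $L^p$ norm of the linearized input. Each evaluation of the feedback requires solving one monotone scalar equation. We have not optimized the constants, and we have not treated model uncertainty or measurement noise.
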